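# The Exact Cost of Tensor Random Projection in Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor random projection (TRP) replaces a dense test matrix by the Khatri–Rao product of $N$ small ones. This paper determines how many extra columns that costs in randomized low-rank approximation. We attach to every random vector a number $\rho\in[0,1]$, its *efficiency*, which multiplies under Kronecker products. Any test matrix with

$$k\ \ge\ \rho^{-1}\Big(\sqrt{r+r/\epsilon}+\sqrt{2\log(e/\eta)}\Big)^2$$

i.i.d. columns comes within a factor $1+\epsilon$ of the best rank-$r$ squared error, with probability $1-\eta$. No moment assumption is needed. For the TRP, matching lower bounds show that $1/\rho$ is the true cost. It equals $2^N$ for sign factors and is at most $1.47^N$ for real Gaussian factors, where the best previous bound was of order $3^N$. We also prove that the Gaussian TRP becomes an approximate isometry only at about $2.07^N$ columns. Low-rank approximation therefore succeeds with exponentially fewer columns than dimension reduction. Finally, we find the exact worst-case gain from averaging several sketches.

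## 1 Introduction

Randomized low-rank approximation compresses a matrix by multiplying it with a random test matrix [HMT11]. Consider the problem of compressing an unfolding of a large tensor. A dense test matrix may then take far more memory than the sketch it produces. Sun, Guo, Tropp and Udell [SGTU21] addressed this with the tensor random projection, whose columns are Kronecker products of $N$ short random vectors. In their experiments it was nearly as accurate as a dense Gaussian matrix at $N=2$, lost accuracy as $N$ grew, and improved when several approximations were averaged. They left two problems open: the quality of the isometry at higher order, and a theory for low-rank approximation.

Later work has given guarantees for both problems, with a number of columns that grows exponentially in $N$. The base of this exponential decides whether a high order TRP is usable. We determine the base for both problems and show that the two answers differ. For low-rank approximation, our bound has explicit constants and no logarithm of the rank, and it covers every factor distribution.

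**Low-Rank Sketch.** Let $X$ be an $m\times d$ matrix and $\Omega$ a $d\times k$ test matrix. Let $P$ be the orthogonal projector onto the range of $X\Omega$. The approximation is $PX$, and the goal is

$$\|X-PX\|_F^2\le(1+\epsilon)\,\tau_r(X),\qquad \tau_r(X):=\sum_{i>r}\sigma_i(X)^2. \tag{1.1}$$

A dense Gaussian matrix achieves (1.1) in expectation with $k\ge r+r/\epsilon+1$ [HMT11]. This is our benchmark.

Existing guarantees for the TRP control how much $\Omega^*$ shrinks or stretches the vectors of a subspace. Subspace embedding bounds appear in [AKK+20, BGKL26, SVB25]. Beretta and Musco [BM26] obtained $k=2^{O(N)}r\log^{N+1}(r/\eta)$ for constant distortion; see [EKN26] for a survey. Meyer and Avron [MA23] showed that the variance of Gaussian Kronecker estimators grows like $3^N$. Meyer, Swartworth and Woodruff [MSW25] proved exponential lower bounds for Kronecker queries, including order $2^N$ for zero testing with signs.

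The closest work is by Camaño, Epperly, Meyer and Tropp [CEMT25]. They show that $k=O(C^Nr)$ columns give a one-sided embedding, called a subspace injection, and hence a constant-factor approximation. Here $C$ is a fourth-moment constant, equal to $3$ for real Gaussian factors. They also allow $k=O(r)$ at the price of an exponentially weaker injection. Our results show that no analysis based on an injection with constant distortion can reach the correct base.

Our proof follows the residual one column at a time, as in the analysis of randomly pivoted Cholesky [CETW25]. It measures progress with a barrier, adapting the method of [BSS12] and its randomized forms [SV13, Yas14]. The efficiency is the best constant in an inequality that Gower and Richtárik [GR15] proved for Gaussian vectors with constant $2/\pi$. What is new is that this constant multiplies across modes, controls the barrier without any further assumption, and gives the true worst-case cost.

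### 1.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $^*$ is the adjoint. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite (psd) order. The symbols $\otimes$ and $\odot$ denote the Kronecker and the column-wise Kronecker (Khatri–Rao) products. We set $0/0=0$.

## 2 Efficiency of a Tensor Random Projection

Let $d=d_1\cdots d_N$ with each $d_j\ge2$. The TRP test matrix of order $N$ is

$$\Omega=A_1\odot\cdots\odot A_N,$$

where the $A_j\in\mathbb F^{d_j\times k}$ are independent and the columns of $A_j$ are i.i.d. copies of a random vector $a_j$. Thus the columns of $\Omega$ are i.i.d. copies of $\omega=a_1\otimes\cdots\otimes a_N$, and $\Omega$ takes $k\sum_jd_j$ numbers to store.

A column helps to find a direction $x$ when its response to $x$ is large *relative to* its response to the rest of the matrix. The following definition measures the worst case of this ratio.

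**Definition 2.1.** The *efficiency* of a random vector $\omega\in\mathbb F^d$ is

$$\rho(\omega):=\inf\left\{\mathbb E\,\frac{|x^*\omega|^2}{\omega^*\Sigma\,\omega}\ :\ \|x\|=1,\ \ \Sigma\succ0,\ \ \operatorname{tr}\Sigma=1\right\}.$$

Taking $\Sigma=I/d$ and averaging over $x$ shows that $\rho\le1$. Like the projector $P$, the efficiency is unchanged when columns are rescaled. For a TRP we write $\rho=\rho(\omega)$ and $\rho_j=\rho(a_j)$.

**Variance Reduction.** Algorithm 1 of [SGTU21] draws $T$ independent test matrices, forms their projectors $P_1,\dots,P_T$, and returns

$$\bar PX,\qquad \bar P:=\frac1T\sum_{t=1}^TP_t .$$

Averages of Gaussian projectors were studied earlier in [CCH+16]. The gain from averaging will be described by

$$c_T:=\max_{0\le p\le1}\Big(p(1-p)+\frac{p^2}{T}\Big),\qquad\text{so that}\quad c_1=1,\quad c_T=\frac{T}{4(T-1)}\ \ (T\ge2).$$

## 3 Main Theory

We first compute the efficiency of a TRP. We then give upper and lower bounds for low-rank approximation, and finally compare them with the threshold for isometry. All proofs are in Appendix A.

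**Lemma 3.1.** *If $a_1,\dots,a_N$ are independent, then $\rho(a_1\otimes\cdots\otimes a_N)=\rho_1\cdots\rho_N$.*

It remains to treat one factor. For a standard Gaussian vector $g\in\mathbb F^n$, put

$$f_n(\alpha):=\mathbb E\,\frac{|g_1|^2}{\alpha|g_1|^2+\frac{1-\alpha}{n-1}\sum_{i\ge2}|g_i|^2},\qquad \rho_{\mathbb F}(n):=\min_{0<\alpha<1}f_n(\alpha).$$

**Lemma 3.2.** *Let $a$ be a random vector in $\mathbb F^n$, $n\ge2$.*

1. *Always $\rho(a)\le\rho_{\mathbb F}(n)$. Equality holds if $a$ is standard Gaussian or uniform on a sphere.*
2. *If $\mathbb F=\mathbb R$ and $a$ has independent uniform signs as entries, then $\rho(a)=1/2$.*
3. *If $\mathbb F=\mathbb R$ and $a$ has independent entries equal to $\pm\delta^{-1/2}$ with probability $\delta/2$ each and to $0$ otherwise, where $\delta\le1/3$, then $\rho(a)=\delta$.*

Our main result says that a column of efficiency $\rho$ is worth at least $\rho$ columns in the Gaussian benchmark.

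**Theorem 3.3.** *Let $\Omega$ have $k$ i.i.d. columns of efficiency $\rho$. Fix a matrix $X$, an integer $r\ge1$, $\epsilon>0$ and $\eta\in(0,1)$. If*

$$\rho k\ \ge\ \Big(\sqrt{r+r/\epsilon}+\sqrt{2\log(e/\eta)}\Big)^2,$$

*then (1.1) holds with probability at least $1-\eta$. More generally, suppose that $\gamma,\mu>0$ satisfy*

$$\sum_i\frac{\sigma_i(X)^2}{\gamma+\mu\,\sigma_i(X)^2}\le1\qquad\text{and}\qquad\rho k\ge\Big(\sqrt\mu+\sqrt{2\log(e/\eta)}\Big)^2. \tag{3.1}$$

*Then $\|X-PX\|_F^2\le\gamma$ with probability at least $1-\eta$.*

The order $N$ enters only through $\rho$. In particular, $\log(1/\eta)$ appears to the first power, although the tails of a TRP become heavier with $N$. Next we treat the averaged sketch.

**Theorem 3.4.** *In the same setting, with $\rho>0$, let $T\ge1$ and*

$$k>k_0:=\Big\lceil\rho^{-1}\Big(\sqrt{r+r/\epsilon}+\sqrt{2\log(eT/\eta)}\Big)^2\Big\rceil .$$

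*There is an event $\mathcal E$ of probability at least $1-\eta$ such that*

$$\mathbb E\big[\|X-\bar PX\|_F^2\ \big|\ \mathcal E\big]\le\Big(1+c_T\,\frac{(1+\epsilon)\,r}{\rho\,(k-k_0)}\Big)\tau_r(X).$$

*For $T=1$, the bound also holds for the best rank-$r$ approximation of $PX$.*

For fixed $r,T,\eta$ and $\rho k\to\infty$, we may let $\epsilon\to0$ slowly. The relative excess error is then at most $(1+o(1))\,c_T\,r/(\rho k)$. The next theorem shows that these bounds are sharp.

**Theorem 3.5.**

*(a) Fix $N\ge2$, $k$, $r$, $\epsilon$ and any distributions for $a_1,\dots,a_{N-1}$. Let $a_N$ have i.i.d. entries from a fixed distribution with mean zero and variance one. Then*

$$\limsup_{d_N\to\infty}\ \inf_X\ \mathbb P\big(\text{(1.1) holds}\big)\le\frac{\epsilon k}{r}\,\rho_1\cdots\rho_{N-1}.$$

*(b) Fix $n\ge2$ and $T\ge1$, and let all factors be Gaussian in $\mathbb F^n$. Let $N\to\infty$ with $\rho k\to\beta\in(0,\infty)$. For every $c<c_T$, there are matrices $X=X_N$ such that, with probability tending to one,*

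$$\|X-\bar PX\|_F^2>(1+c/\beta)\,\tau_1(X).$$

For Gaussian factors, sign factors, and sparse factors with $\delta=1/3$, we have $\rho_N\ge1/3$. So when the last mode is large and $\epsilon\le1$, the number of columns needed for success probability $0.9$ is

$$\Theta\big(r/(\rho\epsilon)\big),$$

with absolute constants that do not depend on $N$. Part (b) shows that the rate is also correct for every fixed mode size. For $r=1$ it matches the leading constants of Theorems 3.3 and 3.4.

Finally we locate the threshold for isometry.

**Theorem 3.6.** *Let all factors be copies of a vector $a\in\mathbb F^n$ that is standard Gaussian or uniform on the sphere of radius $\sqrt n$. Put $y=|e_1^*a|^2$ and $h=\mathbb E[y\log y]$. Then $e^h>1/\rho(a)$. For $\epsilon,\eta\in(0,1)$ there is a constant $C=C(\epsilon,\eta)$ with the following properties.*

1. *If $k\ge r\,e^{hN+C\sqrt N}$, then for each $r$-dimensional subspace, with probability at least $1-\eta$, all $x$ in the subspace satisfy $k^{-1}\|\Omega^*x\|^2\ge(1-\epsilon)\|x\|^2$.*
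2. *If $k\le e^{hN-C\sqrt N}$, then the unit vector $x=e_1^{\otimes N}$ satisfies $k^{-1}\|\Omega^*x\|^2\le\epsilon$ with probability at least $1-\eta$.*

For a unit vector $x$, the variable $W=k^{-1}\|\Omega^*x\|^2$ has mean one. Part 1 with $r=1$ therefore gives $\mathbb E|W-1|=2\,\mathbb E(1-W)_+\le2(\epsilon+\eta)$. Thus $e^h$ is the exact base for both norm preservation and subspace injection. For a single product vector, this is the known threshold in the law of large numbers for random exponentials [BBM05].

## 4 Examples

Table 1 lists the base of the exponential for common factors. Jensen's inequality and bounded convergence show that $\rho_{\mathbb F}(n)\ge\rho_{\mathbb F}(\infty):=\lim_n\rho_{\mathbb F}(n)$. The first column comes from evaluating

$$\rho_{\mathbb R}(\infty)=\min_{c>0}\,(1+c^2)\Big(1-ce^{c^2/2}\!\int_c^\infty\! e^{-t^2/2}dt\Big),\qquad \rho_{\mathbb R}(2)=2(\sqrt2-1),$$

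$$\rho_{\mathbb C}(\infty)=\min_{c>0}\,(1+c)\Big(1-ce^{c}\!\int_c^\infty\frac{e^{-t}}{t}dt\Big),\qquad \rho_{\mathbb C}(2)=\min_{0<b<1}\frac{b-(1-b)\operatorname{artanh}b}{b^2}.$$

| Factor | Low-rank base $1/\rho_j$ | Isometry base $e^h$ | Fourth-moment base |
|---|---|---|---|
| Real Gaussian, $n\to\infty$ | 1.470 | 2.074 | 3 |
| Complex Gaussian, $n\to\infty$ | 1.243 | 1.526 | 2 |
| Real sphere, $n=2$ | 1.207 | 1.359 | 3/2 |
| Complex sphere, $n=2$ | 1.116 | 1.213 | 4/3 |
| Signs | 2 | – | $3-2/n$ |
| Sparse, $\delta\le1/3$ | $1/\delta$ | – | $1/\delta$ |

*Table 1: Growth of the number of columns per additional mode. Decimals are rounded.*

The bounds are usable at practical sizes. For a real Gaussian TRP of order 3, with $r=50$, $\epsilon=1$ and $\eta=0.05$, Theorem 3.3 asks for 523 columns, whatever the dimensions.

The experiments in [CEMT25] found near-Gaussian accuracy with complex spherical factors at order $\lceil\log_2d\rceil$, for dimensions up to $500{,}000$. At order 19, the fourth-moment factor is about 237, while $1/\rho$ is about 8.

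Averaging five sketches, as in [SGTU21], divides the leading term of the excess error by $3.2$. Since $1.47^3<3.2$, this makes up the whole cost of a real Gaussian TRP through order 3. No number of replicates gains more than a factor 4 in the worst case.

**Remark.** Dependent real columns can achieve the complex base. For real Gaussian $a_j,b_j$, the vector $\bigotimes_j(a_j+tb_j)$ is a polynomial of degree $N$ in $t$. Its value at $t=\mathrm i$ is therefore a linear combination of its values at $t=0,\dots,N$. Using these $N+1$ real columns in place of each complex Gaussian column can only decrease the error. So $O\big(N\rho_{\mathbb C}(\infty)^{-N}r/\epsilon\big)$ real Kronecker columns suffice for $\epsilon\le1$, in exact arithmetic.

## 5 Conclusion

The cost of a TRP in low-rank approximation is a product of one explicit constant per mode. Gaussian and spherical factors minimize this constant, and for them the cost is exponentially smaller than the cost of preserving a single norm. Our results concern the Frobenius norm, and our lower bounds concern independent columns. The sharp spectral norm rate remains open, as does the question of whether dependent columns can beat the complex Gaussian base.

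## Appendix A. Proof for Main Theorems

### Notation for the Proofs

Let $M$ and $S\ne0$ be psd with $\ker S\subseteq\ker M$. Then

$$\mathbb E\,\frac{\omega^*M\omega}{\omega^*S\omega}\ \ge\ \rho(\omega)\,\frac{\operatorname{tr}M}{\operatorname{tr}S}. \tag{A.1}$$

To see this, replace $S$ by $S+tI$, which does not increase the ratio. Expand $M$ in eigenvectors, apply Definition 2.1, and let $t\downarrow0$.

For a psd matrix $R$, a number $\mu\ge0$ and a vector $\omega$, define

$$R^{(\mu)}:=R(I+\mu R)^{-1},\qquad R/\omega:=R-\frac{R\omega\omega^*R}{\omega^*R\omega}.$$

These are a parallel sum and a Schur complement [AT75]. For $\mu>0$, their quadratic forms are

$$z^*R^{(\mu)}z=\min_w\big(w^*Rw+\mu^{-1}\|z-w\|^2\big),\qquad z^*(R/\omega)z=\min_{t\in\mathbb F}\,(z-t\omega)^*R(z-t\omega).$$

The first formula shows that $R\mapsto R^{(\mu)}$ preserves the psd order. We also have

$$(R/\omega)^{(\mu)}=R^{(\mu)}/\omega,\qquad (R^{(\mu)})^{(\nu)}=R^{(\mu+\nu)}. \tag{A.2}$$

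The first identity follows by exchanging the two minimizations, and the second by diagonalizing $R$.

Let $\omega_1,\dots,\omega_k$ be the columns of $\Omega$. Put $R_0=X^*X$ and $R_i=R_{i-1}/\omega_i$. Then $z^*R_iz$ is the squared distance from $Xz$ to the span of $X\omega_1,\dots,X\omega_i$. Hence

$$R_k=X^*(I-P)X,\qquad \operatorname{tr}R_k=\|X-PX\|_F^2.$$

### Proof for Lemma 3.1

It suffices to treat $\omega=a_1\otimes a_2$. Product choices of $x$ and $\Sigma$ give $\rho\le\rho_1\rho_2$.

For the converse, fix $x$ and $\Sigma$, put $M=xx^*$, and condition on $a_1$. Then $\omega^*M\omega$ is a psd quadratic form in $a_2$ with trace $a_1^*(\operatorname{tr}_2M)a_1$, where $\operatorname{tr}_2$ is the partial trace over the second mode. The same holds for $\Sigma$. Two applications of (A.1) give

$$\mathbb E\,\frac{\omega^*M\omega}{\omega^*\Sigma\omega}\ \ge\ \rho_2\,\mathbb E\,\frac{a_1^*(\operatorname{tr}_2M)a_1}{a_1^*(\operatorname{tr}_2\Sigma)a_1}\ \ge\ \rho_1\rho_2.\qquad\square$$

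### Proof for Lemma 3.2

(1) The function $f_n$ is strictly convex on $(0,1]$, and $f_n(1/n)=f_n(1)=1$. So its minimum is attained at some $\alpha\in(1/n,1)$. Write

$$\Sigma_\alpha=\operatorname{diag}\Big(\alpha,\tfrac{1-\alpha}{n-1},\dots,\tfrac{1-\alpha}{n-1}\Big).$$

Take $x=Ue_1$ and $\Sigma=U\Sigma_\alpha U^*$, and average over a Haar orthogonal or unitary matrix $U$. This gives $\rho(a)\le f_n(\alpha)$ for every $a$.

If $a$ is Gaussian or spherical, we may assume $x=e_1$. The expectation in Definition 2.1 is convex in $\Sigma$ and is invariant under conjugation by isometries that fix $e_1$. Averaging over these isometries replaces $\Sigma$ by some $\Sigma_{\alpha'}$ without increasing the expectation. This proves equality.

(2) and (3) Taking $\Sigma=(1-t)xx^*+tI/n$ and letting $t\downarrow0$ gives $\rho(a)\le\mathbb P(x^*a\ne0)$. The choices $x=(e_1+e_2)/\sqrt2$ and $x=e_1$ yield the upper bounds $1/2$ and $\delta$.

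For the lower bounds, put $s=x^*a$ and $q=a^*\Sigma a$, so that $\mathbb Es^2=\mathbb Eq=1$. For signs, Cauchy–Schwarz and Lemma B.1 give

$$\mathbb E[s^2/q]\ge(\mathbb E|s|)^2\ge1/2.$$

In the sparse case, every unit vector $z$ satisfies $\mathbb E(z^*a)^4=3+(\delta^{-1}-3)\sum_iz_i^4\le\delta^{-1}$. Expanding $\Sigma$ in eigenvectors and using Cauchy–Schwarz gives $\mathbb E[s^2q]\le\delta^{-1}$. Therefore $\mathbb E[s^2/q]\ge(\mathbb Es^2)^2/\mathbb E[s^2q]\ge\delta$. $\square$

### Proof for Theorem 3.3

We first record how far a barrier can move after a decrease in trace.

**Lemma A.1.** *Let $0\preceq S'\preceq S\preceq\theta I$ with $S\neq0$, and put $Z=(\operatorname{tr}S-\operatorname{tr}S')/\operatorname{tr}S^2$. If $0\le\Delta\le Z/(1+\theta Z)$, then $I-\Delta S'\succ0$ and*

$$\operatorname{tr}\big[S'(I-\Delta S')^{-1}\big]\le\operatorname{tr}S.$$

*Proof.* We have $\theta\Delta<1$ and $\Delta/(1-\theta\Delta)\le Z$. For $0\le s\le\theta$, it follows that $s/(1-\Delta s)\le s+Zs^2$. Sum this over the eigenvalues of $S'$ and use $\operatorname{tr}S'^2\le\operatorname{tr}S^2$. $\square$

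We prove the general statement of the theorem. Rescale $X$ so that $\gamma=1$, and define

$$\mu_i:=\min\big\{\nu\ge0:\ \operatorname{tr}R_i^{(\nu)}\le1\big\}.$$

This sequence is nonincreasing, and $\mu_0\le\mu$ by (3.1). The sketch succeeds exactly when $\mu_k=0$.

*One step.* Condition on the first $i-1$ columns and suppose $\mu_{i-1}>0$. Put $S=R_{i-1}^{(\mu_{i-1})}$. Then

$$\operatorname{tr}S=1,\qquad\|S\|\le\min(1,1/\mu_{i-1}).$$

By (A.2), the matrix $S':=R_i^{(\mu_{i-1})}$ equals $S/\omega_i$. So the quantity in Lemma A.1 is

$$Z=\frac{\omega_i^*M\omega_i}{\omega_i^*S\omega_i},\qquad M:=\frac{S^2}{\operatorname{tr}S^2}.$$

For $0\le\Delta\le\mu_{i-1}$ we have $R_i^{(\mu_{i-1}-\Delta)}=S'(I-\Delta S')^{-1}$. Lemma A.1 therefore gives

$$\mu_i\le\Big(\mu_{i-1}-\frac Z{1+\theta' Z}\Big)_+\qquad\text{for every }\theta'\ge\|S\|. \tag{A.3}$$

Moreover, for every $c\ge0$, inequality (A.1) gives

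$$\mathbb E\,\frac Z{1+cZ}=\mathbb E\,\frac{\omega_i^*M\omega_i}{\omega_i^*(S+cM)\omega_i}\ge\frac\rho{1+c}. \tag{A.4}$$

*A supermartingale.* Fix $\theta>0$ and set

$$\Psi(\nu)=\nu+\min(\nu,1/\theta),\qquad V_i=\mathbf 1\{\mu_i>0\}\,e^{\theta\Psi(\mu_i)}.$$

Suppose first that $\mu_{i-1}>1/\theta$. Use (A.3) with $\theta'=\theta$. Since $\Psi$ has slope at least one and $e^{-u}\le1/(1+u)$ for $u\ge0$,

$$V_i\le V_{i-1}\exp\Big(-\frac{\theta Z}{1+\theta Z}\Big)\le V_{i-1}\Big(1-\frac{\theta Z}{1+2\theta Z}\Big).$$

Suppose instead that $0<\mu_{i-1}\le1/\theta$. Use (A.3) with $\theta'=1$. Here $\Psi$ has slope two, so

$$V_i\le V_{i-1}\exp\Big(-\frac{2\theta Z}{1+Z}\Big)\le V_{i-1}\Big(1-\frac{2\theta Z}{1+(1+2\theta)Z}\Big).$$

In both cases, (A.4) bounds the conditional mean of $V_i$ by $\big(1-\frac{\theta\rho}{1+2\theta}\big)V_{i-1}$. The same bound is trivial when $\mu_{i-1}=0$. Consequently

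$$\mathbb P(\mu_k>0)\le\mathbb EV_k\le\exp\Big(\theta\mu+1-\frac{\theta\rho k}{1+2\theta}\Big).$$

Let $L=\log(e/\eta)$ and $\theta=\sqrt{L/(2\mu)}$. Then

$$(1+2\theta)(\mu+L/\theta)=\big(\sqrt\mu+\sqrt{2L}\big)^2\le\rho k,$$

so the failure probability is at most $e^{1-L}=\eta$.

*The rank-$r$ statement.* Take $\mu=r+r/\epsilon$ and $\gamma=(1+\epsilon)\tau_r(X)$. The sum in (3.1) is at most $r/\mu+\tau_r(X)/\gamma=1$. If $\tau_r(X)=0$, use any $\gamma>0$ and let $\gamma\downarrow0$. $\square$

### Proof for Theorem 3.4

Let $\gamma=(1+\epsilon)\tau_r(X)$. Let $\mathcal E$ be the event that, in every replicate, the first $k_0$ columns already give error at most $\gamma$. Theorem 3.3 and a union bound give $\mathbb P(\mathcal E)\ge1-\eta$. We may assume $\gamma>0$.

All expectations below are conditional on $\mathcal E$. Under this conditioning, the replicates remain i.i.d. Their last $k-k_0$ columns remain independent, with the original distribution.

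Consider one replicate and $i\ge k_0$, so that $\operatorname{tr}R_i\le\gamma$. Apply (A.1) with $S=R_i$ and $M=R_izz^*R_i$ for each $z$. This gives

$$\mathbb E[R_{i+1}\mid R_i]\preceq R_i-\frac\rho\gamma R_i^2,$$

which is also true when $R_i=0$. Put $\bar R_i=\mathbb ER_i$. Since $\mathbb ER_i^2\succeq\bar R_i^2$,

$$\bar R_{i+1}\preceq\bar R_i-\frac\rho\gamma\bar R_i^2\preceq\bar R_i^{(\rho/\gamma)}.$$

Now iterate, using (A.2), monotonicity and $\bar R_{k_0}\preceq X^*X$. We obtain

$$\bar R_k\preceq(X^*X)^{(\nu)},\qquad\nu:=\rho(k-k_0)/\gamma.$$

By restricting to the range of $X$, we may assume that $X$ has full row rank. Put $H=XX^*$ and $Q=\mathbb E[I-P_1]$. The last bound says $X^*QX\preceq X^*(I+\nu H)^{-1}X$. Hence $Q\preceq(I+\nu H)^{-1}$, or equivalently

$$\nu\,Q^{1/2}HQ^{1/2}\preceq I-Q. \tag{A.5}$$

By independence of the replicates,

$$\mathbb E\|X-\bar PX\|_F^2=\operatorname{tr}(HQJ),\qquad J:=\tfrac1TI+\big(1-\tfrac1T\big)Q.$$

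Let $X_r$ be a best rank-$r$ approximation of $X$, and put $H_r=X_rX_r^*$. Since $0\preceq QJ\preceq I$, the matrix $H-H_r$ contributes at most $\tau_r(X)$. By (A.5), the rest satisfies

$$\operatorname{tr}(H_rQJ)\le r\,\big\|J^{1/2}Q^{1/2}HQ^{1/2}J^{1/2}\big\|\le\frac r\nu\,\|J(I-Q)\|\le\frac{c_T\,r}\nu .$$

In the last step, an eigenvalue $1-p$ of $Q$ gives the eigenvalue $p(1-p)+p^2/T$ of $J(I-Q)$. This proves the bound.

For $T=1$, the best rank-$r$ approximation of $PX$ is the closest matrix to $X$ among those of rank at most $r$ with columns in the range of $P$. One such matrix is $PX_r$, whose expected squared error is $\tau_r(X)+\operatorname{tr}(H_rQ)$. $\square$

### Proof for Theorem 3.5

Both parts use the same family of matrices. Let $V\in\mathbb F^{d\times r}$ have orthonormal columns, let $\Sigma\succ0$ have trace one, and fix $\lambda>0$. Put

$$X=\begin{pmatrix}\sqrt\lambda\,V^*\\ \Sigma^{1/2}\end{pmatrix}=\sqrt\lambda\,EV^*+X_0,\qquad E=\begin{pmatrix}I_r\\0\end{pmatrix},\quad X_0=\begin{pmatrix}0\\ \Sigma^{1/2}\end{pmatrix}.$$

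Then $\tau_r(X)\le1$. Discard the zero columns of $\Omega$ and define

$$b_i=\frac{V^*\omega_i}{\|\Sigma^{1/2}\omega_i\|},\qquad u_i=\frac{\Sigma^{1/2}\omega_i}{\|\Sigma^{1/2}\omega_i\|}.$$

Let $B_t$ and $U_t$ collect these vectors for replicate $t$, and let $U=[U_1\cdots U_T]$. In each part we will verify that $\|B_t\|_F$ is bounded in probability and that, in probability,

$$\|\Sigma\|\to0,\qquad\|U^*U-I\|\to0,\qquad\operatorname{tr}(U^*\Sigma U)\to0. \tag{A.6}$$

We first derive the consequences. We have $P_t=Y_t(Y_t^*Y_t)^{-1}Y_t^*$, where

$$Y_t=\begin{pmatrix}\sqrt\lambda\,B_t\\U_t\end{pmatrix},\qquad Y_t^*Y_t=\lambda B_t^*B_t+I+o(1)$$

in operator norm. Hence $\|P_tX_0\|_F^2\le(1+o(1))\operatorname{tr}(U_t^*\Sigma U_t)\to0$. Also $\|X_0V\|_F^2\le r\|\Sigma\|\to0$, which controls the cross term in the squared error. It follows that

$$\|X-\bar PX\|_F^2=1+\lambda\|(I-\bar P)E\|_F^2+o(1), \tag{A.7}$$

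$$(I-P_t)E=\begin{pmatrix}I_r\\-\sqrt\lambda\,U_tB_t^*\end{pmatrix}(I_r+\lambda B_tB_t^*)^{-1}+o(1). \tag{A.8}$$

*Part (a).* Here $T=1$. Write $\omega_i=v_i\otimes g_i$, where $g_i$ is the last factor. Fix any admissible pair $x,\Sigma_0$ in Definition 2.1 for $v_i$, and let $\rho'$ be the corresponding expectation. Choose

$$V=x\otimes[e_1\cdots e_r],\qquad\Sigma=\Sigma_0\otimes I/d_N.$$

As $d_N\to\infty$, the law of large numbers gives $g_i^*g_j/d_N\to\mathbf 1\{i=j\}$. Since $k$ is fixed, (A.6) holds. Moreover, $\|B_1\|_F^2$ converges to

$$\Xi=\sum_{i=1}^k\frac{|x^*v_i|^2}{v_i^*\Sigma_0v_i}\sum_{l=1}^r|g_{il}|^2,\qquad\text{with}\quad\mathbb E\,\Xi=kr\rho'.$$

By (A.7), (A.8) and the inequality between harmonic and arithmetic means,

$$\|X-PX\|_F^2=1+\operatorname{tr}(\lambda^{-1}I_r+B_1B_1^*)^{-1}+o(1)\ge1+\frac{r^2}{r/\lambda+\Xi}+o(1).$$

Success requires error at most $1+\epsilon$. By Markov's inequality, the upper limit of its probability is at most

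$$\mathbb P\big(r/\lambda+\Xi\ge r^2/\epsilon\big)\le\frac\epsilon r\big(\lambda^{-1}+k\rho'\big).$$

Let $\lambda\to\infty$, and let $\rho'$ decrease to its infimum $\rho_1\cdots\rho_{N-1}$.

*Part (b).* Let $\alpha\in(1/n,1)$ minimize $f_n$, so that $\rho_1=f_n(\alpha)$ and $\rho=\rho_1^N$. Choose $r=1$, $V=e_1^{\otimes N}$ and $\Sigma=\Sigma_\alpha^{\otimes N}$. Then $\|\Sigma\|=\alpha^N\to0$.

We first show that $\|B_t\|^2\to\beta$. Each $|b_i|^2$ is a product of $N$ independent copies of $\zeta=|g_1|^2/(g^*\Sigma_\alpha g)$. Differentiating under the expectation gives

$$0=(1-\alpha)f_n'(\alpha)=\mathbb E[\zeta(1-\zeta)].$$

Thus $\mathbb E\zeta^2=\mathbb E\zeta=\rho_1$. Since $\zeta$ is positive and not constant, Cauchy–Schwarz gives $\mathbb E\zeta^{3/2}<\rho_1$. By Lemma B.2,

$$\mathbb E\,\big|\|B_t\|^2-k\rho\big|^{3/2}\le Ck\,(\mathbb E\zeta^{3/2})^N\to0.$$

Next we verify the rest of (A.6). Each $u_i$ is a Kronecker product of $N$ independent copies of $w=\Sigma_\alpha^{1/2}g/\|\Sigma_\alpha^{1/2}g\|$. The matrix $\mathbb Eww^*$ is diagonal with trace one. Its first entry is $\alpha\rho_1$, and its other diagonal entries are equal. The function $s\mapsto sf_n(s)$ is increasing and equals $1/n$ at $s=1/n$, so the first entry is the largest. With $K=kT$, we get

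$$\xi_1:=K\,\|\mathbb Eu_iu_i^*\|=K\rho\,\alpha^N,$$

which is exponentially small. In particular, $\mathbb E\operatorname{tr}(U^*\Sigma U)\le\xi_1\to0$.

Let $U'$ and $w'$ be independent copies of $U$ and $w$. Since $|w^*w'|<1$ almost surely, some fixed $p\ge1$ has $\mathbb E|w^*w'|^{2p}<\rho_1^2$. Therefore

$$\xi_2:=\mathbb E\max_{i,j}|u_i^*u_j'|^2\le\Big(K^2\big(\mathbb E|w^*w'|^{2p}\big)^N\Big)^{1/p}$$

is also exponentially small.

We now decouple, as in [Ver12]. Let $D$ be diagonal with independent uniform $\{0,1\}$ entries. The $u_i$ are unit vectors, so $U^*U-I=4\,\mathbb E_D[DU^*U(I-D)]$. Hence

$$\xi:=\mathbb E\|U^*U-I\|\le4\,\mathbb E\|U^*U'\|.$$

Apply Lemma B.3 to $\sum_jU^*u_j'u_j'^*U$, conditionally on $U$. Then apply it to the diagonal matrix $\sum_i\operatorname{diag}_j(|u_i^*u_j'|^2)$, conditionally on $U'$. This gives

$$\mathbb E\|U^*U'\|^2\le2\xi_1(1+\xi)+C\log(2K)\,\mathbb E\max_j\|U^*u_j'\|^2,$$

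$$\mathbb E\max_j\|U^*u_j'\|^2\le2\xi_1+C\log(2K)\,\xi_2.$$

Since $\log K=O(N)$, we obtain $\xi^2\le o(1)(1+\xi)$. So $\xi\to0$, and (A.6) holds.

The vectors $U_tB_t^*$ are now asymptotically orthogonal, with squared norms tending to $\beta$. By (A.7) and (A.8),

$$\|X-\bar PX\|_F^2\ \to\ 1+\lambda\,\frac{1+\lambda\beta/T}{(1+\lambda\beta)^2}=1+\frac1\beta\Big(s(1-s)+\frac{s^2}T\Big),\qquad s=\frac{\lambda\beta}{1+\lambda\beta}.$$

As $\lambda$ varies, $s$ covers $(0,1)$. Choose $\lambda$ so that the bracket exceeds $c$. $\square$

### Proof for Theorem 3.6

*The strict inequality.* Let $q=a^*\Sigma_\alpha a$, where $\alpha$ minimizes $f_n$. Write $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[y\,\cdot\,]$, which is an expectation because $\mathbb Ey=1$. Jensen's inequality gives

$$\log\rho(a)=\log\tilde{\mathbb E}[1/q]\ge-\tilde{\mathbb E}\log q,\qquad \tilde{\mathbb E}\log(q/y)<\log\mathbb Eq=0.$$

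Hence $\log\rho(a)>-\tilde{\mathbb E}\log y=-h$.

*Moments.* Let $\Lambda(t)=\log\mathbb Ey^{1+t}$, so that $\Lambda(0)=0$ and $\Lambda'(0)=h$. The variable $y$ is a multiple of a gamma or beta variable with first parameter at least $1/2$. Its moment formula gives $\Lambda''(t)\le\sum_{j\ge1}j^{-2}<2$ for $t\ge-1/2$. From now on let $t=1/(2\sqrt N)$. Then

$$N\Lambda(\pm t)\le\pm\,thN+1/4. \tag{A.9}$$

*Part 2.* By subadditivity of $s\mapsto s^{1-t}$,

$$\mathbb E\big(k^{-1}\|\Omega^*x\|^2\big)^{1-t}\le k^te^{N\Lambda(-t)}\le e^{1/4-C/2}.$$

Markov's inequality proves the claim when $C$ is large enough.

*Part 1.* For psd $M$, Minkowski's inequality and rotation invariance give $\mathbb E(a^*Ma)^{1+t}\le e^{\Lambda(t)}(\operatorname{tr}M)^{1+t}$. Apply this one mode at a time, as in Lemma 3.1. For every psd $M$ of trace one, we get $\mathbb E(\omega^*M\omega)^{1+t}\le e^{N\Lambda(t)}$. Put $K=e^{hN+C_1\sqrt N}$. For a suitable $C_1=C_1(\epsilon)$, (A.9) yields

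$$\mathbb E(\omega^*M\omega-K)_+\le K^{-t}e^{N\Lambda(t)}\le\epsilon/4. \tag{A.10}$$

We finish with the lower barrier argument of [SV13, Yas14]. Let $V$ be an orthonormal basis of the subspace, $w_i=V^*\omega_i$, and $G_i=\sum_{j\le i}w_jw_j^*$. Put $\theta=\epsilon/(8K)$, and define $l_i<\lambda_{\min}(G_i)$ by $\operatorname{tr}(G_i-l_iI)^{-1}=\theta$. Then $l_0=-r/\theta$.

Apply Lemma A.1 to $S=(G_{i-1}-l_{i-1}I)^{-1}$ and $S'=(G_i-l_{i-1}I)^{-1}$. The Sherman–Morrison formula gives $Z=p/(1+q)$, where now

$$p=\frac{w_i^*S^2w_i}{\operatorname{tr}S^2},\qquad q=w_i^*Sw_i.$$

It follows that

$$l_i-l_{i-1}\ge\frac p{1+q+\theta p}\ge Y_i:=\frac{\min(p,K)}{1+q+\theta p}\ge\min(p,K)-K(q+\theta p).$$

Conditionally on the past, $\mathbb Ep=1$ and $\mathbb Eq=\theta$. By (A.10), the conditional mean of $Y_i$ is at least $1-\epsilon/4-2K\theta=1-\epsilon/2$. Its conditional second moment is at most $K$. Chebyshev's inequality for martingales gives $\sum_iY_i\ge(1-3\epsilon/4)k$, except with probability $16K/(\epsilon^2k)$. If $k\ge32Kr/(\epsilon^2\eta)$, then with probability at least $1-\eta$,

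$$\lambda_{\min}(G_k)>l_k\ge(1-3\epsilon/4)k-8Kr/\epsilon\ge(1-\epsilon)k.$$

The factor $32/(\epsilon^2\eta)$ is absorbed into $e^{C\sqrt N}$. $\square$

## Appendix B. Technical Lemmas

We use the following published inequalities.

**Lemma B.1** ([Sza76]). *For independent uniform signs $\varepsilon_i$ and a real vector $x$, we have $\mathbb E\,|\sum_i\varepsilon_ix_i|\ge\|x\|/\sqrt2$.*

**Lemma B.2** ([BE65]). *For independent centered real random variables $Y_i$ and $1\le p\le2$, we have $\mathbb E\,|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$.*

**Lemma B.3** ([Tro16]). *There is an absolute constant $C$ such that independent random psd $K\times K$ matrices $Y_i$ satisfy*

$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+C\log(2K)\,\mathbb E\max_i\|Y_i\|.$$
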